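# HOW TIGHT CAN A BAGGED LOWER BOUND BE? THE MEDIAN BARRIER FOR STOCHASTIC PROGRAMS WITH GAUSSIAN COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagging bounds the optimal value of a stochastic program from below by solving subproblems on $k$ out of $n$ observations. Existing intervals, including the cheap bootstrap interval, target the mean subproblem value. We ask how much more the same solves can certify. For Gaussian costs, the median is at least the mean, and it can be reached asymptotically by a bound whose validity needs only a third-moment condition. We show that every Gaussian program has a one-dimensional twin with the same distribution of subproblem values, whose optimal value is that median. Hence no uniformly valid procedure that sees only the bags and their values certifies more than the median from disjoint bags or, in fixed dimension, from $o(\min\{n/k,\sqrt n\})$ random bags. For $\sqrt n\le k=o(n)$, the order $n/k$ is sharp. Beyond it, the outer bootstrap layer passes the median on every fixed Gaussian program whose median has bias of order $k^{-1/2}$.

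## 1 INTRODUCTION

A standard way to bound the optimal value $Z^*$ of a stochastic program is to solve it on many small samples, called bags, and average the optimal values. If $H_k$ is the optimal value on $k$ independent observations, this average estimates

$$W_k:=\mathbb E[H_k]\le Z^*.$$

Mak et al. (1999) use independent bags, and Lam and Qian (2018) resample them from one dataset of size $n$. Roy Chowdhury and Lam (2025) obtain an interval for $W_k$ by repeating the bagging on a few bootstrap resamples, with $k$ fixed and $D\gg n$ bags. RoyChowdhury and Lam (2026) allow $k=o(n^{1/4})$ and need only $D\gg n/k$. However short these intervals become, their lower endpoints retain the bias $Z^*-W_k$. This bias is typically of order $k^{-1/2}$ when several solutions nearly tie, which is the situation that motivates bagging.

The test problem of Roy Chowdhury and Lam (2025) suggests that some of this loss is avoidable. Its cost is $-0.05x+(3-2x)\xi$, with $|x|\le1$ and $\xi\sim\mathcal N(0,1)$. Thus $Z^*=-0.05$ and

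$$H_k=3\bar\xi_k-|0.05+2\bar\xi_k|,\tag{1}$$

where $\bar\xi_k$ is the sample mean. They report $W_{500}\approx-0.082$. But (1) is increasing in $\bar\xi_k$, so the *median* $M_k$ of $H_k$ equals $Z^*$ for every $k$. Here the entire bias comes from averaging.

Our main contribution is to determine how far this observation goes. Our bounds are valid under a third-moment condition at one optimal solution. Our tightness and impossibility results concern programs with Gaussian costs, and they hold program by program.

First, when $k,D\to\infty$ and $k=o(n)$, one order statistic of the bag values certifies $M_k\ge W_k$ up to $o_p(k^{-1/2})$. The gain $M_k-W_k$ is positive unless $H_k$ is normal. If all costs have standard deviation at most $\sigma$, the largest possible gain is exactly $\sigma/\sqrt{2\pi k}$ (Theorems 1 and 2).

Second, the median is a barrier for uniformly valid procedures that use only the bags and their values. None passes it with disjoint bags or, in fixed dimension, with $o(\min\{n/k,\sqrt n\})$ random bags (Theorem 3). With $D\to\infty$ and $\log D=o(k^{1/4})$, and with $k/n$ bounded away from one, a single quantile dominates every valid symmetric monotone aggregation rule up to $o_p(k^{-1/2})$ (Theorem 4).

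Third, for $\sqrt n\le k=o(n)$, the barrier ends at order $n/k$ solves. The outer bootstrap layer, so far used for a standard error, then certifies more than the median on any fixed Gaussian program with $Z^*-M_k\asymp k^{-1/2}$. On symmetric programs it removes an arbitrarily large fraction of the bias (Theorem 5 and Corollary 6).

## 2 STOCHASTIC OPTIMIZATION AND BAGGED LOWER BOUNDS

### 2.1 Problem Formulation

For a cost function $h$, a decision space $\mathcal X$ and i.i.d. data $\xi_1,\dots,\xi_n$, let

$$Z^*=\min_{x\in\mathcal X}\mathbb E[h(x,\xi)],\qquad H_k=\inf_{x\in\mathcal X}\frac1k\sum_{i=1}^kh(x,\xi_i).$$

We assume $H_k$ is finite and measurable. A *bag* is a list of $k<n$ data indices, and its *value* is $H_k$ evaluated at those observations.

We use the without-replacement scheme of Roy Chowdhury and Lam (2025), which we call the *nested scheme*. Its first layer consists of $D$ independent uniform $k$-subsets of $\{1,\dots,n\}$, with values $v_1,\dots,v_D$. Its outer layer consists of $B\ge0$ independent bootstrap resamples of size $n$. From each resample, $D$ bags are drawn as independent uniform $k$-subsets of its positions. The total number of solves is $N=(B+1)D$.

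Write $v_{(1)}\le\dots\le v_{(D)}$ for the ordered first-layer values and $v_{[q]}:=v_{(\lceil qD\rceil)}$ for their $q$-quantile. Fix $\alpha\in(0,1)$ and set

$$\rho=\frac kn,\qquad \tau=\sqrt{\frac{\rho}{1-\rho}},\qquad w=\frac1{\lfloor n/k\rfloor}+\frac1D,\qquad z=\Phi^{-1}(1-\alpha).$$

Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. We write $g$ for a standard normal variable and $\gamma$ for standard Gaussian measure. Limits are taken as $n\to\infty$.

A *procedure* is a possibly randomized function $T$ of the bags and their values. It does not see $h$, the observations or the optimal solutions. It is *valid* on a class of programs if $\mathbb P(T>Z^*)\le\alpha$ throughout the class. It is *asymptotically valid* if the supremum of this probability over the class has limit superior at most $\alpha$. The cheap bootstrap and infinitesimal jackknife bounds are both procedures in this sense.

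### 2.2 Bias Reduction and Related Existing Approaches

He and Lam (2024) prove that the cheap bootstrap has optimal length within a class of intervals for a given target. Our question is which target can be certified. Guigues et al. (2017) give non-asymptotic confidence bounds for $Z^*$ and worst-case limits on their width. The bias can be reduced by jackknifing (Partani et al. 2006), but the corrected target need not lie below $Z^*$. Scenario grouping (Ryan et al. 2020) tightens bounds by choosing bags using the problem's structure, which our procedures do not see.

Several of our ingredients have precedents. Order statistics of sampled optimal values give bounds for chance-constrained programs (Nemirovski and Shapiro 2006; Luedtke and Ahmed 2008). Bühlmann (2003) aggregates by the median for robustness. Our bound $L'$ below is a percentile-type bound in the spirit of Hartigan (1969), and Zhao et al. (2019) justify percentile bounds for an infimum by comparison with a fixed element, as we do.

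Lemma 2 and the resulting mean–median inequality are known consequences of Ehrhard's inequality (Kwapień 1994). The proof of Theorem 4 uses the ordering argument of Buehler (1957). Algorithm 1 compares the measure of a set with its barycenter, as in the halfspace test of Matulef et al. (2010). To our knowledge, the twin program, the resulting limits on certification, and the use of the outer bootstrap to pass those limits are new.

## 3 THEORETICAL GUARANTEES AND LIMITS

We begin with two quantile bounds and identify their target for Gaussian costs. We then prove the impossibility results, and finally show where they stop applying.

### 3.1 The Quantile Lower Bounds

**Assumption 1** There is an optimal solution $x^*$ with

$$\mathbb E|h(x^*,\xi)-Z^*|^3\le\beta\,\mathrm{Var}(h(x^*,\xi))^{3/2}<\infty.$$

We fix $\beta\ge2$ and denote this class of programs by $\mathcal C_\beta$. Zero variance and multiple optimal solutions are allowed.

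**Lemma 1** Let $A$ be a symmetric event in $k$ observations with probability $p$, and let $\hat p$ be the fraction of first-layer bags in $A$. For $u>0$, each of $\mathbb P(\hat p-p\ge u)$ and $\mathbb P(\hat p-p\le-u)$ is at most $e^{-2u^2/w}$. Moreover, $\mathbb E(\hat p-p)^4\le w^2$.

*Proof.* Given the data, $\hat p$ averages $D$ independent indicators whose mean is a U-statistic $U$. Thus $\mathbb E[e^{\lambda(\hat p-U)}\mid\text{data}]\le e^{\lambda^2/(8D)}$. Also, $U$ is an average of means of $\lfloor n/k\rfloor$ independent indicators, so $\mathbb Ee^{\lambda(U-p)}\le e^{\lambda^2/(8\lfloor n/k\rfloor)}$ (Hoeffding 1963). Chernoff's bound gives the tails, and integrating them gives the moment. □

Define

$$L:=v_{[1/2-\delta]},\qquad \delta:=\frac{\beta}{2\sqrt k}+\sqrt{\frac w2\log\frac1\alpha},\qquad L':=v_{[\Phi(-\tau z)]},$$

with $L=-\infty$ if $\delta\ge1/2$. Neither bound needs an outer layer, and $L'$ does not use $\beta$.

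**Theorem 1** (Validity of the Quantile Bounds) The bound $L$ is valid on $\mathcal C_\beta$ for all $n,k,D$. The bound $L'$ is asymptotically valid on $\mathcal C_\beta$ if $k/\sqrt n\to\infty$, $\limsup\rho<1$ and $D\rho\to\infty$.

*Proof.* A bag's value is at most its average of $h(x^*,\cdot)$. If this cost has zero variance, all values are at most $Z^*$. Otherwise let $u_i$ be $h(x^*,\xi_i)$ standardized to mean zero and variance one. Then

$$\text{a bag with }\textstyle\sum u_i\le0\text{ has value at most }Z^*.\tag{2}$$

The i.i.d. Berry–Esseen inequality holds with constant $1/2$ (Shevtsova 2011). Hence $\mathbb P(H_k\le Z^*)\ge1/2-\beta/(2\sqrt k)$. The event $L>Z^*$ means that the fraction of values at most $Z^*$ is below $1/2-\delta$. By Lemma 1, this has probability at most $\alpha$.

For $L'$, take any sequence of programs in $\mathcal C_\beta$ with positive variance. Let $\bar u$, $\hat\sigma^2$ and $\hat\beta$ be the empirical mean, variance and standardized absolute third moment of the $u_i$. The uniform moment bound gives

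$$\hat\sigma\xrightarrow{p}1,\qquad\hat\beta=O_p(1),\qquad \hat g:=\sqrt n\,\bar u/\hat\sigma\xrightarrow{d}\mathcal N(0,1).\tag{3}$$

Given the data, the sum of the $u_i$ over a uniform $k$-subset is within Kolmogorov distance $C\hat\beta/\sqrt{k(1-\rho)}$ of $\mathcal N(k\bar u,k(1-\rho)\hat\sigma^2)$, for an absolute constant $C$ (Höglund 1978). By (2), the fraction of values at most $Z^*$ is therefore at least

$$\Phi(-\tau\hat g)-O_p(k^{-1/2}+D^{-1/2})=\Phi(-\tau\hat g)-o_p(\tau).$$

Fix $\varepsilon>0$. Since $\tau$ is bounded, on $\{\hat g\le z-\varepsilon\}$ the first term exceeds $\Phi(-\tau z)$ by at least a constant times $\tau$. Thus $\limsup\mathbb P(L'>Z^*)\le1-\Phi(z-\varepsilon)$. Let $\varepsilon\downarrow0$. □

### 3.2 The Median and the Twin Program

**Assumption 2** We have $\xi\sim\mathcal N(0,I_m)$ and $h(x,\xi)=c(x)+\langle a(x),\xi\rangle$, where $c$ attains its minimum and $|a(x)|\le\sigma$ for all $x$.

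We call these programs *Gaussian* and denote their class by $\mathcal G(m,\sigma)$. The decision space is arbitrary. Since $\mathbb E|g|^3<2$, they belong to $\mathcal C_\beta$. With $Y=k^{-1/2}\sum_{i\le k}\xi_i\sim\mathcal N(0,I_m)$,

$$\sqrt k(H_k-Z^*)=f_k(Y),\qquad f_k(y):=\inf_x\{\sqrt k(c(x)-Z^*)+\langle a(x),y\rangle\}.\tag{4}$$

The function $f_k$ is concave and $\sigma$-Lipschitz, and $f_k(0)=0$.

**Lemma 2** If $f:\mathbb R^m\to\mathbb R$ is concave and $\sigma$-Lipschitz, then $f(Y)\overset d=\psi(g)$ for a concave, nondecreasing, $\sigma$-Lipschitz function $\psi:\mathbb R\to\mathbb R$. We call $\psi$ the *profile* of $f$.

*Proof.* The function $\lambda(t)=\Phi^{-1}(\gamma\{f\ge t\})$ is nonincreasing and left-continuous, with limits $+\infty$ and $-\infty$. Put $\psi(y)=\max\{t:\lambda(t)\ge-y\}$. Then $\psi$ is nondecreasing and $\mathbb P(\psi(g)\ge t)=\Phi(\lambda(t))=\gamma\{f\ge t\}$.

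Ehrhard (1983) shows that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to the superlevel sets of $f$, this shows that $\{(y,t):\lambda(t)\ge-y\}$ is convex. This set is the hypograph of $\psi$, so $\psi$ is concave.

By Gaussian isoperimetry, enlarging a set by distance $\varepsilon$ increases $\Phi^{-1}\circ\gamma$ by at least $\varepsilon$ (Borell 1975). Hence $\lambda(t-\sigma\varepsilon)\ge\lambda(t)+\varepsilon$, and $\psi(y-\varepsilon)\ge\psi(y)-\sigma\varepsilon$. □

Let $\psi_k$ be the profile of $f_k$. It is continuous, so $H_k$ has the unique median $M_k=Z^*+\psi_k(0)/\sqrt k$.

**Theorem 2** (The Median as a Target) For every program in $\mathcal G(m,\sigma)$, the following hold.

(a) For every $k$, we have $W_k\le M_k\le Z^*$ and $M_k-W_k\le\sigma/\sqrt{2\pi k}$. The last bound is attained by a program in $\mathcal G(1,\sigma)$. Also, $M_k=W_k$ only if $H_k$ is normal, possibly degenerate.

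(b) For every $k$, there is a convex program in $\mathcal G(1,\sigma)$ with a scalar decision, called the *twin*, whose $H_k$ has the same distribution and whose optimal value is $M_k$.

(c) If $\rho\to0$, $D\to\infty$ and $q_n\to q\in(0,1)$, then

$$\sqrt k\,(v_{[q_n]}-Z^*)-\psi_k(\Phi^{-1}(q))\xrightarrow{p}0$$

uniformly over $m$ and $\mathcal G(m,\sigma)$. In particular, $L'=M_k+o_p(k^{-1/2})$. The same holds for $L$ if also $k\to\infty$.

*Proof.* (a) Jensen's inequality gives $\mathbb E\psi_k(g)\le\psi_k(0)$, with equality only for affine $\psi_k$. Since $f_k(y)\le\langle a(x^*),y\rangle$, we have $\mathbb P(f_k(Y)\le0)\ge1/2$, so $\psi_k(0)\le0$. Finally,

$$\psi_k(0)-\mathbb E\psi_k(g)\le\sigma\,\mathbb E\max(-g,0)=\sigma/\sqrt{2\pi}.$$

Equality holds for $h(x,\xi)=x\xi$ on $\mathcal X=[0,\sigma]$.

(b) Let $\psi^\circ(s)=\sup_y\{\psi_k(y)-sy\}$. This function is convex. As the decision space, take the interval of $s\in[0,\sigma]$ on which it is finite, and set

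$$\tilde h(s,\xi)=Z^*+\psi^\circ(s)/\sqrt k+s\xi,\qquad\xi\sim\mathcal N(0,1).$$

For every $y$, we have $\min_s\{\psi^\circ(s)+sy\}=\psi_k(y)$. The minimum is attained at any supergradient of $\psi_k$ at $y$, and these lie in $[0,\sigma]$. Thus the twin has bag value $Z^*+\psi_k(\sqrt k\,\bar\xi_k)/\sqrt k$ and optimal value $Z^*+\psi_k(0)/\sqrt k$.

(c) Put $y=\Phi^{-1}(q)$. For $\varepsilon>0$,

$$\mathbb P\big(f_k(Y)<\psi_k(y-\varepsilon)\big)\le\Phi(y-\varepsilon)<q<\Phi(y+\varepsilon)\le\mathbb P\big(f_k(Y)\le\psi_k(y+\varepsilon)\big).$$

Since $w\to0$, Lemma 1 places $\sqrt k(v_{[q_n]}-Z^*)$ in $[\psi_k(y-\varepsilon),\psi_k(y+\varepsilon)]$ with probability tending to one, uniformly. This interval has length at most $2\sigma\varepsilon$. □

For comparison, recall that a U-statistic of order $k$ has variance at most $\rho$ times that of its kernel (Hoeffding 1948). The average of the $v_d$ therefore has variance at most $(\rho+1/D)\sigma^2/k$. In the regime of (c), any interval centered at this average has lower endpoint at most $W_k+o_p(k^{-1/2})$.

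### 3.3 The Median Barrier

A procedure that cannot distinguish a program from its twin must respect the twin's optimal value. The twin depends on $k$, which is why our notion of validity is uniform over programs.

**Theorem 3** (Barrier for Arbitrary Procedures) Let $T$ be any procedure that is valid on $\mathcal G(1,\sigma)$, and consider any program in $\mathcal G(m,\sigma)$.

(a) If the bags are fixed disjoint $k$-subsets, then $\mathbb P(T>M_k)\le\alpha$, whatever their number.

(b) Under the nested scheme with $N$ solves,

$$\mathbb P(T>M_k)\le\alpha+56\sqrt m\,N\left(\frac kn+\frac1{\sqrt n}\right).$$

*Proof.* Condition on the bags. Let $Y_d$ be $k^{-1/2}$ times the sum of the observations in bag $d$. Then $(Y_1,\dots,Y_N)$ is centered Gaussian with covariance $\Sigma\otimes I_m$, where $k\Sigma_{dd'}$ is the inner product of the index-count vectors of bags $d$ and $d'$. Let $\Delta=\|\Sigma-I_N\|_F$.

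If $\Delta\le1/2$, the Kullback–Leibler divergence of this law from the standard Gaussian law is

$$\frac m2\sum_i(\lambda_i-1-\log\lambda_i)\le\frac{m\Delta^2}2,$$

where the $\lambda_i$ are the eigenvalues of $\Sigma$. By Pinsker's inequality, the total variation distance is at most $2\sqrt m\,\Delta$. This bound is trivial when $\Delta>1/2$.

The bag values are therefore within distance $2\sqrt m\,\Delta$ of $N$ independent copies of $H_k$. Under the twin, they are within $2\Delta$ of the same law. The twin has optimal value $M_k$, so validity gives

$$\mathbb P(T>M_k)\le\alpha+4\sqrt m\,\mathbb E\Delta.\tag{5}$$

For disjoint bags $\Delta=0$, which proves (a).

For (b), we may assume $n\ge6$, since otherwise the bound exceeds one. List each bag in random order and call its entries slots. Given the indices in at most three other slots, a slot carries any prescribed index with probability at most $7/n$. In the first layer, the probability is at most $1/(n-3)$. In the outer layer, condition also on the resample positions of the other slots. The slot occupies one of those positions with probability at most $3/(n-3)$, and otherwise its index is uniform.

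Thus a pair of distinct slots carries equal indices with probability at most $7/n$. Two different pairs both do so with probability at most $49/n^2$, because the second pair has a slot outside the first. Let $K$ count the matching unordered pairs of distinct slots with one slot in bag $d$ and one in bag $d'$, allowing $d=d'$. Then

$$k|\Sigma_{dd'}-\mathbf 1_{d=d'}|\le2K,\qquad\mathbb EK^2\le7k^2/n+49k^4/n^2.$$

Hence $\mathbb E\Delta\le(\mathbb E\Delta^2)^{1/2}\le14N(\rho+n^{-1/2})$. Substitute this in (5). □

The next result allows far more bags and any dimension. It restricts the procedure to a monotone aggregation of the first layer, such as a mean, a trimmed mean, a tail average or a quantile, less any deterministic margin.

**Theorem 4** (One Quantile Dominates All Monotone Rules) Suppose $\limsup\rho<1$, $D\to\infty$ and $\log D=o(k^{1/4})$. Let $T_n(v_1,\dots,v_D)$ be a deterministic symmetric function, nondecreasing in each argument. Suppose it is asymptotically valid on the single-decision programs $h=c+s\xi$, where $c\in\mathbb R$, $0\le s\le\sigma$ and $\xi\sim\mathcal N(0,1)$. Then, for every $\varepsilon>0$,

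$$\mathbb P\big(T_n>L'+\varepsilon/\sqrt k\big)\to0$$

uniformly over $m$ and $\mathcal G(m,\sigma)$. If $\rho\to0$, then $L'$ may be replaced by $M_k$.

When $k$ grows as a power of $n$, this covers every polynomial budget, including the choice $D=\lfloor n^{1.1}\rfloor$ of Roy Chowdhury and Lam (2025).

*Proof.* We first locate all the order statistics. Append to $\xi$ one Gaussian coordinate that the cost ignores. Let $G=\sqrt n\,\bar\xi_n$, and for the first-layer bags $S_d$ write

$$Y_d=\sqrt\rho\,G+\sqrt{1-\rho}\,R_d.$$

Given the bags, the $R_d$ are jointly Gaussian standard vectors, independent of $G$, with

$$\mathrm{Cov}(R_d,R_{d'})=r_{dd'}I,\qquad r_{dd'}=\frac{|S_d\cap S_{d'}|/k-\rho}{1-\rho}.$$

Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability at least $1-D^{-2}$, all off-diagonal $|r_{dd'}|$ are at most $\theta:=\sqrt{2\log D/k}/(1-\rho)$. Our assumptions give $\theta(\log D)^{3/2}\to0$.

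Condition on $G$, and let $\psi$ be the profile of $y\mapsto f_k(\sqrt\rho\,G+\sqrt{1-\rho}\,y)$. It is $\sigma\sqrt{1-\rho}$-Lipschitz. Apply the probability integral transform, using the ignored coordinate to randomize at atoms. This gives a function $\nu$ with $\nu(R_d)\sim\mathcal N(0,1)$ and $\sqrt k(v_d-Z^*)=\psi(\nu(R_d))$ almost surely. Set $\zeta_j=\Phi^{-1}(j/(D+1))$. By Lemma 3 in Section A, with probability tending to one uniformly,

$$\psi(\zeta_j-\varepsilon)\le\sqrt k(v_{(j)}-Z^*)\le\psi(\zeta_j+\varepsilon)\quad\text{for all }j.\tag{6}$$

Now fix an outcome satisfying (6), and let $s$ be a supergradient of $\psi$ at $-\tau z$. Consider an independent run on the single-decision program with standard deviation $s/\sqrt{1-\rho}\le\sigma$ and optimal value

$$c=Z^*+\{\psi(-\tau z)+3\sigma\varepsilon\}/\sqrt k.$$

Its values satisfy $\sqrt k(v'_d-c)=s(\tau G'+R'_d)$. By Lemma 3, the event

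$$\{G'\ge z-\varepsilon/\tau\}\cap\{R'_{(j)}\ge\zeta_j-\varepsilon\text{ for all }j\}$$

has probability at least $1-\Phi(z-\varepsilon/\tau)-o(1)$. This probability does not depend on $(c,s)$. Since $\tau$ is bounded, it eventually exceeds $\alpha$ by a positive constant. On this event, concavity and (6) give, for all $j$,

$$\sqrt k(v'_{(j)}-Z^*)\ge\psi(-\tau z)+s(\zeta_j+\varepsilon+\tau z)\ge\psi(\zeta_j+\varepsilon)\ge\sqrt k(v_{(j)}-Z^*).$$

Symmetry and monotonicity imply $T_n(v')\ge T_n(v)$. If $T_n(v)>c$, the rule therefore fails on the single-decision program whenever this event occurs. Asymptotic validity excludes this for all $n$ beyond a threshold that does not depend on the outcome or the program. Hence $T_n(v)\le c$.

Finally, $\zeta_{\lceil D\Phi(-\tau z)\rceil}=-\tau z+o(1)$. For large $n$, (6) gives $\sqrt k(L'-Z^*)\ge\psi(-\tau z)-2\sigma\varepsilon$, so $T_n(v)\le L'+5\sigma\varepsilon/\sqrt k$. As $\varepsilon$ is arbitrary, the first claim follows. The second follows from Theorem 2(c). □

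### 3.4 Passing the Median with the Outer Bootstrap

If $t>Z^*$, a bag can have value at least $t$ only when its average cost at $x^*$ is above expectation. The fraction of such bags must then fluctuate with the data. An unusually stable fraction across outer resamples is therefore evidence that $t\le Z^*$. To quantify this, define

$$\kappa(p):=\varphi(0)-\varphi\big(\Phi^{-1}(1/2+p)\big)\quad(0\le p<1/2),\qquad\kappa(p):=\varphi(0)\quad(1/2\le p\le1).$$

This function is continuous. Every event $A\subset\{g>0\}$ satisfies

$$\mathbb E[g\mathbf 1_A]\ge\kappa(\mathbb P(A)),\tag{7}$$

because, for a given probability, the left side is smallest when $A$ has the form $\{0<g<y\}$.

> **Algorithm 1: Outer Bootstrap Lower Bound for $Z^*$**
>
> **Input:** The bag values of the nested scheme; an integer $J\ge2$.
>
> **for** $j=1,\dots,J-1$ **do**
> 1. Set $t_j=v_{[j/J]}$ from the first layer.
> 2. For each outer resample $b$, let $p_{bj}$ be the fraction of its bags with value at least $t_j$.
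> 3. Compute $\bar p_j=B^{-1}\sum_bp_{bj}$ and $s_j^2=B^{-1}\sum_b(p_{bj}-\bar p_j)^2$.
> 4. Accept $t_j$ if $s_j/\sqrt\rho+1/J<\kappa(\bar p_j)$.
>
> **return** the largest accepted threshold $L^+$, or $-\infty$ if there is none.

For a fixed Gaussian program, the functions $f_k$ in (4) increase with $k$. They converge locally uniformly to a concave $\sigma$-Lipschitz function $f$ with $f(0)=0$. Let $\psi_\infty$ be its profile. Weak convergence and the continuity of $\psi_\infty$ give $\psi_k\to\psi_\infty$ pointwise. In particular, $\sqrt k(M_k-Z^*)\to\psi_\infty(0)$.

**Theorem 5** (Validity and Gain of the Outer Bootstrap Bound) Suppose $k\to\infty$, $\rho\to0$, $D\rho\to\infty$ and $B\to\infty$, however slowly.

(a) For every fixed $J$, $\sup_{\mathcal C_\beta}\mathbb P(L^+>Z^*)\to0$.

(b) Fix a Gaussian program with $\psi_\infty(0)<0$. There is $\varepsilon>0$ such that $\mathbb P(L^+>M_k+\varepsilon/\sqrt k)\to1$ for every sufficiently large fixed $J$.

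(c) If in addition $f$ is even, then for every $\varepsilon>0$ and every sufficiently large fixed $J$, $\mathbb P(L^+>Z^*-\varepsilon/\sqrt k)\to1$.

By (a), one can report $\max\{L,L^+\}$ without losing asymptotic validity.

*Proof.* Let $\mathbb P^*$ denote probability given the data and the first layer. Under $\mathbb P^*$, an outer resample is i.i.d. from the empirical distribution, and so are the $k$ observations in any one of its bags. Let $A_j$ be the event that a given bag of the first outer resample has value at least $t_j$. The $p_{bj}$ are i.i.d. in $b$ with mean $\mathbb P^*(A_j)$. By Lemma 1, their fourth central moment is at most $w^2=O(\rho^2)$. Chebyshev's inequality gives, uniformly over programs,

$$\bar p_j=\mathbb P^*(A_j)+o_p(1),\qquad s_j^2/\rho=\mathrm{Var}^*(p_{1j})/\rho+o_p(1).\tag{8}$$

*Validity.* Take any sequence of programs in $\mathcal C_\beta$. The zero-variance case is immediate, so we use the notation of (3). Set

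$$g_k^*=\frac1{\sqrt k}\sum_{i\in\text{bag}}\frac{u_i^*-\bar u}{\hat\sigma},\qquad g_n^*=\frac1{\sqrt n}\sum_{i=1}^n\frac{u_i^*-\bar u}{\hat\sigma},$$

where the second sum runs over the whole resample. The positions outside a bag are independent of its value. Since $g_n^*$ has unit variance, Cauchy–Schwarz gives

$$\mathrm{Var}^*(p_{1j})^{1/2}\ge\mathrm{Cov}^*(p_{1j},g_n^*)=\sqrt\rho\,\mathbb E^*[g_k^*\mathbf 1_{A_j}].\tag{9}$$

By Berry–Esseen and (3), the conditional law of $g_k^*$ tends to $\mathcal N(0,1)$ in probability. It has unit second moment, so we can couple $g_k^*$ to a standard normal $g$ with $\mathbb E^*|g_k^*-g|=o_p(1)$.

On $\{t_j>Z^*\}$, (2) gives $A_j\subset\{g_k^*>-\sqrt\rho\,\hat g\}$. Since $\sqrt\rho\,\hat g=o_p(1)$, it follows that $\mathbb P^*(A_j\cap\{g\le0\})=o_p(1)$ on this event. Applying (7) to $A_j\cap\{g>0\}$ yields

$$\mathbb E^*[g_k^*\mathbf 1_{A_j}]\ge\kappa(\mathbb P^*(A_j))-o_p(1).$$

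With (8) and (9), we obtain $s_j/\sqrt\rho\ge\kappa(\bar p_j)-o_p(1)$ on $\{t_j>Z^*\}$. A union bound over $j$ proves (a).

*Choice of level.* Let $q^*=\mathbb P(f(Y)<0)$, which exceeds $1/2$. The profile $\psi_\infty$ is concave and nondecreasing, with supremum at least $f(0)=0$. It is therefore strictly increasing where it is negative, and $f(Y)$ has no negative atoms. For $0<q<q^*$, put

$$t(q)=\psi_\infty(\Phi^{-1}(q)),\qquad C_q=\{f\ge t(q)\},\qquad b(q)=\mathbb E[Y\mathbf 1_{C_q}(Y)].$$

Then $\gamma(C_q)=1-q$, the function $b$ is continuous, and $t(q)$ increases strictly to $0$ as $q\uparrow q^*$. Call $q$ *good* if $|b(q)|<\kappa(1-q)$. The good levels form an open set.

For a unit vector $e$, we have $\langle e,b(1/2)\rangle\le\varphi(0)$, with equality only if $C_{1/2}=\{y:\langle e,y\rangle>0\}$ up to a null set. But $C_{1/2}$ contains a neighborhood of the origin, since $f(0)>t(1/2)$. Hence $1/2$ is good. If $f$ is even, then $b\equiv0$ and every $q\in(0,q^*)$ is good.

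Choose a nondegenerate compact interval of good levels, lying above $1/2$ for (b), and lying where $t(q)>-\varepsilon$ for (c). For every large $J$, it contains some $q=j/J$ with

$$|b(q)|+1/J<\kappa(1-q).\tag{10}$$

Theorem 2(c) gives $\sqrt k(t_j-Z^*)\xrightarrow{p}t(q)$. Both claims therefore follow if $t_j$ is accepted with probability tending to one.

*Acceptance.* Passing to subsequences, we may assume that the following hold almost surely: $\sqrt k(t_j-Z^*)\to t(q)$, $\sqrt k\,\bar\xi_n\to0$, the empirical covariance tends to $I_m$, and the empirical fourth moments are bounded. Let $Y^*$ be $k^{-1/2}$ times the sum of the observations in the outer bag. Under $\mathbb P^*$, the central limit theorem and the absence of an atom at $t(q)$ give

$$(Y^*,\mathbf 1_{A_j})\xrightarrow{d}(Y,\mathbf 1_{C_q}(Y)).\tag{11}$$

In particular, $\bar p_j\xrightarrow{p}1-q$.

Fix $\eta>0$ and a smooth compactly supported $\chi$ with $\|\chi-\mathbf 1_{C_q}\|_{L^2(\gamma)}\le\eta$. Let $U_\chi$ be the average of $\chi(Y^*)$ over all $k$-subsets of the resample. Apply the U-statistic variance bound to the kernel $\mathbf 1_{A_j}-\chi(Y^*)$. By (11),

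$$\mathrm{Var}^*(p_{1j})^{1/2}\le\mathrm{Var}^*(U_\chi)^{1/2}+\sqrt\rho\,(\eta+o(1))+D^{-1/2}.\tag{12}$$

A fraction $\rho$ of the subsets contains position $1$. By Taylor's theorem, replacing $\xi_1^*$ with an independent copy $\xi'$ changes $U_\chi$ by

$$\rho\left\{\frac{\langle\Lambda,\xi'-\xi_1^*\rangle}{\sqrt k}+O\left(\frac{|\xi'|^2+|\xi_1^*|^2}{k}\right)\right\}.$$

Here $\Lambda$ averages $\nabla\chi(k^{-1/2}\sum_{i\in S}\xi_i^*)$ over the $(k-1)$-subsets $S$ of $\{2,\dots,n\}$. It is independent of $(\xi_1^*,\xi')$, its mean tends to $\mathbb E\nabla\chi(Y)$, and its coordinates have variance $O(\rho)$. The Efron–Stein inequality bounds $\mathrm{Var}^*(U_\chi)$ by $n/2$ times the mean square of this change. Thus

$$\mathrm{Var}^*(U_\chi)\le\rho\{|\mathbb E\nabla\chi(Y)|^2+o(1)\}.$$

Gaussian integration by parts gives $|\mathbb E\nabla\chi(Y)|=|\mathbb E[Y\chi(Y)]|\le|b(q)|+\eta$. Insert this in (12), use $D\rho\to\infty$, and let $\eta\downarrow0$. By (8), $s_j/\sqrt\rho\le|b(q)|+o_p(1)$. Acceptance now follows from (10). □

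**Corollary 6** (Number of Solves Needed to Pass the Median) Let $\sqrt n\le k=o(n)$, and fix a Gaussian program with $\lim_k\sqrt k(Z^*-M_k)>0$. Consider the nested scheme with at most $N$ solves, and procedures that are asymptotically valid on $\mathcal C_\beta$.

(a) If $Nk/n\to0$, every such procedure satisfies $\limsup\mathbb P(T>M_k)\le\alpha$.

(b) If $Nk/n\to\infty$, some such procedure satisfies $\mathbb P(T>M_k+\varepsilon/\sqrt k)\to1$ for some $\varepsilon>0$.

*Proof.* For (a), apply Theorem 3(b) with $\alpha+o(1)$ in place of $\alpha$, noting that $n^{-1/2}\le\rho$. For (b), apply Theorem 5 with $B=\lfloor\sqrt{N\rho}\rfloor$ and $D=\lfloor N/(B+1)\rfloor$. □

This threshold is specific to the nested scheme on the full dataset. By (5), what is needed is overlap between bags, and other designs can create overlap with fewer solves. For $k=o(\sqrt n)$, our results leave the range $\sqrt n\lesssim N\lesssim n/k$ open.

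## 4 NUMERICAL EXAMPLES

Table 1 gives closed-form values for three programs with $\xi\sim\mathcal N(0,1)$ and $Z^*=0$. The entries hold for every $k$.

Table 1: Scaled mean and median of the bag value.

| Cost | Decisions | $\sqrt k\,W_k$ | $\sqrt k\,M_k$ |
|---|---|---|---|
| $(3-2x)\xi$ | $[-1,1]$ | $-1.596$ | $0$ |
| $x\xi$ | $[0,1]$ | $-0.399$ | $0$ |
| $x\xi$ | $[-1,1]$ | $-0.798$ | $-0.674$ |

The first row is the test problem behind (1) with an exact tie, and the median removes its whole bias. The second row attains the largest gain permitted by Theorem 2(a). In the third row, $f(y)=-|y|$. No valid procedure based on disjoint bags exceeds $-0.674/\sqrt k$ with probability above $\alpha$, however much data it has. Under the conditions of Theorem 5, Algorithm 1 with large $J$ exceeds $-\varepsilon/\sqrt k$ for any prescribed $\varepsilon>0$, with probability tending to one. In this example, overlapping bags certify a bound that no number of independent batches of the same size can.

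## A APPENDIX

**Lemma 3** (Order Statistics Under Weak Gaussian Dependence) Let $R_1,\dots,R_D$ be jointly Gaussian standard vectors with $\mathrm{Cov}(R_d,R_{d'})=r_{dd'}I$ and $|r_{dd'}|\le\theta$ for $d\ne d'$. Let $\nu$ be measurable with $V_d:=\nu(R_d)\sim\mathcal N(0,1)$, and let $\zeta_j=\Phi^{-1}(j/(D+1))$. If $D\to\infty$ and $\theta(\log D)^{3/2}\to0$, then

$$\max_j|V_{(j)}-\zeta_j|\xrightarrow{p}0,$$

uniformly over $\nu$, the dimension and the correlations.

*Proof.* Gaussian hypercontractivity (Nelson 1973) gives $\mathbb P(R_d\in A,R_{d'}\in A)\le\gamma(A)^{2/(1+r)}$ when $r=r_{dd'}\ge0$. This probability is a power series in $r$ with nonnegative coefficients, by the Hermite expansion. For either sign of $r$, it is therefore at most $\gamma(A)^{2-2\theta}$. Thus $K(t)=\#\{d:V_d\le t\}$ has mean $D\Phi(t)$ and

$$\frac{\mathrm{Var}\,K(t)}{(D\Phi(t))^2}\le\frac1{D\Phi(t)}+\Phi(t)^{-2\theta}-1.\tag{13}$$

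Fix $\varepsilon\in(0,1)$ and let $\Gamma=\varepsilon\mathbb Z\cap[\zeta_1+\varepsilon,2\varepsilon]$. This grid has $O(|\zeta_1|)=O(\sqrt{\log D})$ points. Since $(\log\Phi)'(t)\ge-t$,

$$(D+1)\Phi(\zeta_1+\varepsilon)\ge e^{\varepsilon(|\zeta_1|-\varepsilon)},\qquad(D+1)\Phi(\zeta_1-\varepsilon)\le e^{-\varepsilon|\zeta_1|}.$$

The sum of (13) over $\Gamma$ is therefore $O(|\zeta_1|e^{-\varepsilon|\zeta_1|}+\theta(\log D)^{3/2})=o(1)$. By log-concavity, the ratios $\Phi(t\pm\varepsilon)/\Phi(t)$ are bounded away from one for $t\le2$. Chebyshev's and Markov's inequalities then show that, with probability tending to one,

$$K(\zeta_1-\varepsilon)=0,\qquad\Phi(t-\varepsilon)<\frac{K(t)}{D+1}<\Phi(t+\varepsilon)\quad\text{for all }t\in\Gamma.$$

On this event, take $j\le(D+1)/2$. A grid point $t\in[\zeta_j+\varepsilon,\zeta_j+2\varepsilon]$ has $K(t)>j$, so $V_{(j)}\le\zeta_j+2\varepsilon$. If $\zeta_j\ge\zeta_1+3\varepsilon$, a grid point $t\in[\zeta_j-2\varepsilon,\zeta_j-\varepsilon]$ has $K(t)<j$, so $V_{(j)}>\zeta_j-2\varepsilon$. Otherwise, $V_{(j)}>\zeta_1-\varepsilon>\zeta_j-4\varepsilon$. Applying the same argument to $-\nu$ covers the remaining $j$. □
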